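\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cF{\mathcal{F}}
\newcommand\reals{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\dist{\operatorname{dist}}
\newcommand\norm[1]{\Vert#1\Vert}

\title{Envy-Free Classification Without Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known generalization guarantees for envy-free classification exempt a small fraction of the \emph{pairs} of individuals, which can leave almost every individual envying someone. We ask how much data it takes to match the loss of the best envy-free classifier when no pair is exempt. With at most three outcomes, exact envy-freeness is learnable at the usual rate. With four it is not learnable at all, even when all utilities are known. Our main result concerns $k\ge4$ outcomes and envy at most $\beta$ for every pair: we determine the sample complexity up to logarithmic factors for each fixed $k$. For $k\ge5$ and excess loss $\eps$, it is $\beta^{-(k-3)/2}/\eps$. An algorithm that only solves linear programs attains this rate.
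\end{abstract}

\section{Introduction}

A system that chooses advertisements or job offers treats people differently, and some of those differences simply reflect what people want. Balcan, Dick, Noothigattu, and Procaccia~\cite{BDNP} proposed \emph{envy-freeness} as a way to tell which differences are acceptable: nobody should prefer the distribution over outcomes given to someone else. Much of the appeal of this criterion is that it makes a promise to each person.

The guarantee that they prove for learned classifiers is weaker. It says that a \emph{random pair} of individuals exhibits envy greater than $\beta$ with probability at most $\alpha$. Suppose that one outcome is everyone's favorite, and that a classifier reserves it for a privileged group of mass $\alpha$. This classifier meets the guarantee, although everyone outside the group is envious.

What does it cost to set $\alpha=0$? Envy-freeness alone is easy to ensure, since we can publish a menu of lotteries and let each individual choose. The difficulty moves to the loss. A tiny change in the menu can reverse an individual's choice, so a menu that does well on a sample may do badly on the population. We ask how many samples are needed to learn a classifier that controls the envy of \emph{every} pair and has nearly the loss of the best envy-free classifier. We place no restriction on the classifiers or on the distribution.

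\subsection{Our Results}

Let $k$ be the number of outcomes and $\eps$ the permitted excess loss. In Section~\ref{sec:exact} we allow no envy. For $k\le3$, a sample of size $O(1/\eps^2)$ suffices. For $k\ge4$, every learner has a distribution on which its loss is exactly $1/2$ at every sample size, although some envy-free classifier has loss $0$.

In Section~\ref{sec:approx} we allow envy up to $\beta$ for every pair. We prove upper and lower bounds that give the following picture for fixed $k$ and small $\beta,\eps$.
\begin{center}
\begin{tabular}{lll}
\toprule
Outcomes & Envy allowed & Sample complexity\\
\midrule
$k=3$ & $0$ & $\Theta(1/\eps^2)$\\
$k\ge4$ & $0$ & infinite\\
$k=4$ & $\beta$ & $\tilde\Theta\bigl(1/(\eps\sqrt{\beta(\beta+\eps)})\bigr)$\\
$k\ge5$ & $\beta$ & $\tilde\Theta\bigl(1/(\eps\,\beta^{(k-3)/2})\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
The tilde hides one factor of $\log\frac1{\beta+\eps}$, or three when $k=5$. The bounds therefore match up to constants when either $\beta$ or $\eps$ is fixed.

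For comparison, a union bound over a cover of all menus gives $\beta^{-(k-2)/2}/\eps^2$. Both of these exponents can be improved. The exponent of $\beta$ drops because only a few \emph{cross sections} of a menu must be known accurately. The exponent of $\eps$ drops, with no realizability or noise assumption, because the slack $\beta$ saves enough loss to pay for the sampling fluctuations.

In Section~\ref{sec:impl} we write the learner as two linear programs. We also show that the exponent of $\beta$ is governed by the dimension of the space of preferences, however many outcomes there are.

\subsection{Related Work}

The closest work is that of Balcan et al.~\cite{BDNP}, whose model we adopt. Their main theorem applies to mixtures of classifiers of bounded Natarajan dimension and needs $\alpha>0$. Their lower bound for arbitrary classifiers is exponential in the number of features, and it arises because the preferences of unseen individuals cannot be predicted. We let the classifier see each individual's utilities. Our lower bounds thus have a different cause, and our upper bounds do not depend on the features. Rothblum and Yona~\cite{RY} also exempt a fraction of pairs, for metric fairness. Hossain et al.~\cite{HMS} prove generalization for group versions of envy-freeness, and Kim et al.~\cite{KKRY} optimize under a relaxation of envy-freeness on a given population.

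An envy-free classifier is a truthful mechanism for one agent without money, and its description by a menu is the classical taxation principle. Gan et al.~\cite{GHWX} compute optimal mechanisms for general objectives when the prior is known. Dughmi et al.~\cite{DHN} learn revenue-maximizing menus of lotteries. They prove a lower bound exponential in the number of items, but with bounded values and any fixed number of items, exactly truthful menus are learnable, because price discounts make rounding safe. Theorem~\ref{thm:impossible} shows that nothing can play that role here. Tian and Royset~\cite{TR} find a dimension-dependent failure of uniform laws for subdifferentials of random convex functions. Their uniformity is over points, whereas our problem calls for uniformity over convex functions evaluated at random points.

Our proofs use Bronshtein's entropy bound~\cite{Bro}, McShane's extension formula~\cite{McS}, Dudley's chaining method (see~\cite{BLM}), and Assouad's method (see~\cite{Tsy}). Comparing the empirical loss at one tolerance with the true loss at another is familiar from margin bounds~\cite{Bar}.

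\section{The Model}

There is a space $\cX$ of individuals, a set $\cY$ of $k$ outcomes, a utility function $u:\cX\times\cY\to[0,1]$, and a loss function $\ell:\cX\times\cY\to[0,1]$. Both extend linearly to the simplex $\Delta(\cY)$ of lotteries, on which $\norm{p-q}$ denotes total variation distance. A classifier is a map $h:\cX\to\Delta(\cY)$. All these maps, and all learners, are assumed measurable.

\subsection{Envy-Freeness}

\begin{defn}
A classifier $h$ is \emph{$\beta$-EF} on a set $S\subseteq\cX$ if $u(x,h(x))\ge u(x,h(x'))-\beta$ for all $x,x'\in S$. It is \emph{EF} on $S$ if this holds with $\beta=0$.
\end{defn}

A \emph{menu} is a nonempty compact convex set $K$ of lotteries. Let $v_K(x)=\max_{p\in K}u(x,p)$. For a tolerance $\mu\ge0$, define the acceptable lotteries and their least loss by
\[
A_K(x,\mu)=\{p:\ \dist(p,K)\le\mu,\ u(x,p)\ge v_K(x)-\mu\},
\qquad
f_K(x,\mu)=\min_{p\in A_K(x,\mu)}\ell(x,p).
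\]

\begin{defn}
Let $h$ be a classifier on a finite sample $S$, and let $K$ be the convex hull of $h(S)$. The \emph{$\beta$-completion} $\bar h$ of $h$ assigns to each $x\in\cX$ a lottery of least loss in $A_K(x,\beta/2)$, with ties broken lexicographically.
\end{defn}

The completion may differ from $h$ on $S$. It is always $\beta$-EF on all of $\cX$, since $u(x,\bar h(x))\ge v_K(x)-\beta/2$ and $u(x,\bar h(x'))\le v_K(x)+\beta/2$.

\subsection{Optimization and Learning}

The learner knows $u$ and $\ell$, and receives an i.i.d.\ sample $S$ of size $n$ from an unknown distribution $P$. We write $PF$ and $P_nF$ for the true and empirical means of a function $F$, and $L(h)$ and $L_S(h)$ for the true and empirical losses of $h$. Let $\OPT_b$ be the infimum of $L(h)$ over classifiers that are $b$-EF on $\cX$, and let $\OPT=\OPT_0$. The goal is a classifier that is $\beta$-EF on $\cX$ and has loss at most $\OPT+\eps$.

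We assume that $\min_y\ell(x,y)=0$ for every $x$. Subtracting this minimum changes neither our algorithm nor the excess loss of any classifier.

Both of our negative results use the following instance.

\begin{example}\label{ex}
Let $k\ge3$ and $r=k-3$. The outcomes are $1,\dots,r,\top,\bot$, and an outside option $o$. An individual is a triple $(t,z,\kappa)\in[0,1]^r\times[0,1]\times\{+,-\}$, with utility vector $(t_1,\dots,t_r,1,0,z)$. If a lottery gives $o$ with probability $q$, its loss is $q$ for type $+$ and $1-q$ for type $-$.

Call an affine function $B(t)=c+g^\top t$ \emph{admissible} if $c\ge0$, $g\ge0$, and $B(1,\dots,1)\le1$. It is the utility of the lottery $(g,c,1-B(1,\dots,1),0)$, which never gives $o$. We identify $B$ with this lottery.

Now take two individuals with the same $t$ and with outside utilities $z>z'$. Suppose that they receive $o$ with probabilities $q$ and $q'$, and that neither envies the other by more than $\beta$. Adding the two constraints gives the usual monotonicity inequality
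\begin{equation}\label{eq:mono}
(z-z')(q-q')\ge-2\beta.
\end{equation}
\end{example}

\section{Exactly Envy-Free Classifiers}\label{sec:exact}

With three outcomes, menus are planar. As a preference rotates, its favorite lottery travels once around the boundary of the menu. This one-dimensional structure is enough for learning.

\begin{thm}\label{thm:three}
Let $k\le3$ and $n\ge C\eps^{-2}\ln(2/\delta)$, where $C$ is an absolute constant. Let $h$ minimize $L_S$ among classifiers that are EF on $S$. Then its $0$-completion is EF on $\cX$ and, with probability at least $1-\delta$, has loss at most $\OPT+\eps$.
\end{thm}

One more outcome rules out even consistency on a fixed distribution.

\begin{thm}\label{thm:impossible}
Consider Example~\ref{ex} with $k\ge4$. For every randomized learner whose output is always EF on $\cX$, there is a distribution $P$ with $\OPT=0$ such that, for every sample size, the output has loss exactly $1/2$ almost surely.
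\end{thm}

The population in the proof lies on the graph of a random convex function. The right menu makes everyone indifferent about the outside option, so the two types can be treated differently. A learner that misses the graph by any amount must give both types the outside option with the same probability. Both theorems are proved in Appendix~\ref{app:exact}.

\section{Almost Envy-Free Classifiers}\label{sec:approx}

Any positive tolerance restores learnability. To state the rate, set
\[
a=\frac{k-3}{2},\qquad \tau=\beta+\eps,\qquad
\Phi_k(\beta,\eps)=\frac{1}{\eps\,\beta^{a}\,\tau^{\max\{1-a,\,0\}}},
\]
and
\[
N_k(\beta,\eps,\delta)=\Phi_k(\beta,\eps)\,\ln\frac{2}{\tau\delta}\cdot
\begin{cases}\ln^2(2/\tau)&\text{if }k=5,\\ 1&\text{otherwise.}\end{cases}
\]
Our main result says that the loss of every almost envy-free assignment on the sample carries over to its completion.

\begin{thm}\label{thm:upper}
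For every $k\ge4$ there is a constant $C_k$ such that the following holds for all $\cX,u,\ell,P$ and all $\beta,\eps,\delta\in(0,1/2]$. If $n\ge C_kN_k(\beta,\eps,\delta)$, then with probability at least $1-\delta$:
\begin{enumerate}
\item for every $h$ that is $(\beta/32)$-EF on $S$, the $\beta$-completion satisfies $L(\bar h)\le L_S(h)+\eps$;
\item if $h$ minimizes $L_S$ among these classifiers, then $L(\bar h)\le\OPT_{\beta/32}+\eps\le\OPT+\eps$.
\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{app:approx}, has three steps. First, we cut a menu by $O(1/s)$ hyperplanes. Knowing the cross sections to precision $\mu$ determines the loss to within $O(s+\mu)$, provided that the tolerance $\mu$ may change by a constant factor. The cross sections have dimension $k-2$, which gives the exponent $(k-3)/2$. Second, we combine these approximations, over all $s$, into a single surrogate for the loss at tolerance $\mu$. Third, we telescope the surrogates over $\mu$. The loss is convex in $\mu$, so each increment is bounded by a multiple of the loss saved by raising the tolerance from $\beta/32$ to $\beta/16$. That saving absorbs the fluctuations of the increments.

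No learner does better by more than the logarithmic factors.

\begin{thm}\label{thm:lower}
For every $k\ge3$ there is $c_k>0$ such that the following holds in Example~\ref{ex}. Let $\beta,\eps>0$ satisfy $\tau\le1/512$, and let $n\le c_k\Phi_k(\beta,\eps)$. For every randomized learner there is a finitely supported $P$ such that, with probability greater than $1/4$, the output either fails to be $\beta$-EF on the support of $P$ or has loss greater than $\OPT+\eps$.
\end{thm}

This bound applies even to learners that only aim to be $(0,\beta)$-EF with respect to $P$, in the terminology of~\cite{BDNP}. Taking $k=3$ and $\beta=\eps$ shows that the dependence on $\eps$ in Theorem~\ref{thm:three} is optimal.

\section{Implementation}\label{sec:impl}

\subsection{Algorithm}

Cross sections and surrogates appear only in the analysis. Training solves the linear program
\[
\min_{p_1,\dots,p_n\in\Delta(\cY)}\ \sum_i\ell(x_i,p_i)
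\quad\text{s.t.}\quad u(x_i,p_i)\ge u(x_i,p_j)-\beta/32\quad\text{for all }i,j.
\]
To classify $x$, we minimize $\ell(x,p)$ over lotteries $p$ and probability vectors $\eta\in\reals^n$, subject to
\[
\tfrac12\Bigl\Vert p-\sum_i\eta_ip_i\Bigr\Vert_1\le\beta/2,
\qquad u(x,p)\ge\max_iu(x,p_i)-\beta/2.
\]
This is also a linear program, and both programs have size polynomial in $n$ and $k$.

The utilities need not be known exactly. Suppose that we run the algorithm with a $[0,1]$-valued estimate $\hat u$ that is everywhere within $\beta/64$ of $u$. Every classifier that is EF for $u$ is $(\beta/32)$-EF for $\hat u$. Theorem~\ref{thm:upper} therefore still gives loss at most $\OPT+\eps$, and the true envy is at most $33\beta/32$.

\subsection{Many Outcomes}

A platform may have thousands of advertisements, while its utility estimates come from a model of low rank. In that case the rank takes the place of $k$.

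\begin{thm}\label{thm:rank}
Suppose that the vectors $u(x,\cdot)$, together with the all-ones vector, span a space of dimension $k_0\ge4$. For $\beta,\eps,\delta\in(0,1/2]$, there is a learner that uses $O(N_{k_0}(\beta,\eps,\delta)/\eps)$ samples, always outputs a classifier that is $\beta$-EF on $\cX$, and has loss at most $\OPT+\eps$ with probability at least $1-\delta$. The implied constant depends only on $k_0$.
\end{thm}

The losses may have arbitrary rank. The dependence on $\beta$ is optimal by Theorem~\ref{thm:lower}. The proof is in Appendix~\ref{app:impl}.

\section{Conclusion}

Envy-freeness can be promised to every pair of individuals while learning a nearly optimal classifier. The promise can be exact if and only if there are at most three outcomes. Beyond that, the sample size grows as $\beta^{-(k-3)/2}$. We have not determined whether the logarithmic factors in Theorem~\ref{thm:upper} or the extra factor $1/\eps$ in Theorem~\ref{thm:rank} are necessary, and we have not optimized the dependence of the constants on $k$.

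\begin{thebibliography}{99}
\bibitem{BDNP} M.-F. Balcan, T. Dick, R. Noothigattu, and A. D. Procaccia. Envy-free classification. In \emph{NeurIPS}, 2019. arXiv:1809.08700.
\bibitem{Bar} P. L. Bartlett. The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory}, 44:525--536, 1998.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bro} E. M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.
\bibitem{DHN} S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. In \emph{WINE}, 2014. arXiv:1402.4535.
\bibitem{GHWX} J. Gan, M. Han, J. Wu, and H. Xu. Generalized principal-agency: Contracts, information, games and beyond. arXiv:2209.01146.
\bibitem{HMS} S. Hossain, A. Mladenovic, and N. Shah. Designing fairly fair classifiers via economic fairness notions. In \emph{WWW}, 2020.
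\bibitem{KKRY} M. P. Kim, A. Korolova, G. N. Rothblum, and G. Yona. Preference-informed fairness. In \emph{ITCS}, 2020. arXiv:1904.01793.
\bibitem{McS} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
\bibitem{RY} G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. In \emph{ICML}, 2018. arXiv:1803.03242.
\bibitem{TR} L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Metric Entropy Primer}

We use two classical facts. The first is usually stated for the Euclidean norm, and John's theorem transfers it to any norm.

\begin{lem}[Bronshtein~\cite{Bro}]\label{lem:bro}
Let $d\ge2$ and $\mu\in(0,1]$. The nonempty compact convex subsets of a unit ball in a $d$-dimensional normed space can be partitioned into at most $\exp(C_d\,\mu^{-(d-1)/2})$ classes, so that any two sets in a class are within Hausdorff distance $\mu$.
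\end{lem}

\begin{lem}[Chernoff--Bernstein; see~\cite{BLM}]\label{lem:chernoff}
Let $Z:\cX\to[0,c]$, $\lambda\in(0,1]$, and $t>0$. Each of the following inequalities holds with probability at least $1-e^{-t}$:
\[
PZ\le(1+\lambda)P_nZ+\frac{2ct}{\lambda n},
\qquad
P_nZ\le(1+\lambda)PZ+\frac{2ct}{\lambda n}.
\]
\end{lem}

Let $\mathcal N(\cF,s)$ be the least size of an $s$-cover of $\cF$ in the supremum norm. We need the following form of chaining.

\begin{lem}\label{lem:chain}
Let $\cF$ be a class of functions $\cX\to[0,1]$ with $\ln\mathcal N(\cF,s)\le H/s$ for all $s\in(0,1]$, where $H\ge1$. Let $\lambda,\sigma,\delta\in(0,1)$. With probability at least $1-\delta$, every $F\in\cF$ satisfies
\[
PF\le(1+\lambda)P_nF+C\,\frac{H\ln(2/\sigma)+\ln(1/\delta)}{\lambda n}+2\sigma,
\]
where $C$ is absolute. If $\ln|\cF|\le H/\sigma$, the term $2\sigma$ can be omitted.
\end{lem}

\begin{proof}
Let $I=\lceil\log_2(1/\sigma)\rceil$, and let $\pi_iF$ approximate $F$ in a smallest $2^{-i}$-cover. Set $F^{(0)}=0$ and $F^{(i)}=\max\{F^{(i-1)},\pi_iF-2^{-i}\}$ for $1\le i\le I$. Then $F-2\cdot2^{-i}\le F^{(i)}\le F$. The increment $F^{(i)}-F^{(i-1)}$ thus takes values in $[0,4\cdot2^{-i}]$. It is determined by $\pi_1F,\dots,\pi_iF$, so it is one of at most $\exp(2H2^i)$ functions.

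Apply Lemma~\ref{lem:chernoff} to each of these functions, with $t_i=2H2^i+i+\ln(1/\delta)$. The total failure probability is at most $\delta\sum_{i\ge1}e^{-i}\le\delta$. Now sum over $i$, using $P_nF^{(I)}\le P_nF$, $F-F^{(I)}\le2\sigma$, and
\[
\sum_{i=1}^{I+1}2^{-i}t_i\le2H(I+1)+2+\ln(1/\delta).
\]
If $\ln|\cF|\le H/\sigma$, treat $F-F^{(I)}$ as increment number $I+1$. It obeys the same bounds on range and cardinality.
\end{proof}

\section{Appendix for Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We bound the Rademacher complexity of the functions $f_K(\cdot,0)$. Embed $\Delta(\cY)$ in the plane, and let $U_x$ and $V_x$ be the gradients of affine extensions of $u(x,\cdot)$ and $\ell(x,\cdot)$. If $U_x=0$, replace it by $-V_x$, or by any nonzero vector if $V_x=0$ too. This does not change the least loss among the maximizers of $U_x$ over any menu.

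Let $\theta(x)\in[0,2\pi)$ be the angle of $U_x$. The face of $K$ in direction $\theta$ is a possibly degenerate segment perpendicular to that direction. Call its endpoints $p_K^-(\theta)$ and $p_K^+(\theta)$, in counterclockwise order. The sign of the component of $V_x$ perpendicular to $U_x$ determines an endpoint of least loss. Hence there is a sign $\kappa(x)$, independent of $K$, with
\[
f_K(x,0)=\ell\bigl(x,p_K^{\kappa(x)}(\theta(x))\bigr).
\]

Sort the sample lexicographically by $(\theta,\kappa)$. For every $K$, the selected endpoints then go at most once around $K$, so each of their $k$ probabilities has total variation at most $2$ along the sequence. For independent random signs $\zeta_i$, summation by parts and Doob's inequality give
\[
\mathbb E\sup_K\Bigl|\sum_i\zeta_if_K(x_i,0)\Bigr|
\le3\sum_{y\in\cY}\mathbb E\max_{j\le n}\Bigl|\sum_{i\le j}\zeta_i\ell(x_i,y)\Bigr|
\le18\sqrt n.
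\]
By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$ we have $Pf_K(\cdot,0)\le P_nf_K(\cdot,0)+\eps/3$ for all $K$.

Fix a classifier $h^*$ that is EF on $\cX$ with $L(h^*)\le\OPT+\eps/3$. With probability at least $1-\delta/2$, we have $L_S(h^*)\le L(h^*)+\eps/3$. Let $K$ be the convex hull of $h(S)$. Then $h(x_i)\in A_K(x_i,0)$ for every $i$, and so
\[
L(\bar h)=Pf_K(\cdot,0)\le L_S(h)+\eps/3\le L_S(h^*)+\eps/3\le\OPT+\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Draw $\xi_0,\xi_1,\dots$ independently and uniformly from $[0,1]$, and let
\[
\varphi_\xi(t)=\frac12+\frac18\sum_{j\ge0}\xi_j\frac{t_1^j}{j!}.
\]
Under $P_\xi$, the point $t$ and the type $\kappa$ are independent and uniform, and $z=\varphi_\xi(t)$.

The function $\varphi_\xi$ is convex, with values in $[1/2,1]$ and slope in $[0,e/8]$. Its tangents are therefore admissible. Offer all these tangents together with $o$, and give each individual a favorite lottery of least loss. This classifier is EF on $\cX$. Everyone on the graph of $\varphi_\xi$ is indifferent between $o$ and the best tangent, so $\OPT=0$.

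Now let $h$ be any classifier that is EF on $\cX$. Fix $t$, and let $q_\pm(z)$ be the probability that $h(t,z,\pm)$ gives $o$. By~\eqref{eq:mono}, we have $\min_\kappa q_\kappa(z)\ge\max_\kappa q_\kappa(z')$ whenever $z>z'$. The open intervals between $q_+(z)$ and $q_-(z)$ are thus pairwise disjoint. It follows that $q_+(z)=q_-(z)$ for all but countably many $z$. Whenever equality holds, the average loss of the two types is $1/2$.

Fix $n$. Draw $\xi$, then a sample, and then a test point, and write $(t^{(i)},z^{(i)})_{i\le n+1}$ for their locations. Almost surely the first coordinates of the $t^{(i)}$ are distinct. Given the $t^{(i)}$ and $(\xi_j)_{j>n}$, the vector $(z^{(i)})_{i\le n+1}$ is an invertible affine image of $(\xi_0,\dots,\xi_n)$, by the Vandermonde determinant. Hence this vector has a density given the $t^{(i)}$.

Consequently, $z^{(n+1)}$ has a density given the sample, the learner's coins, and $t^{(n+1)}$. These data determine the countable exceptional set, so $z^{(n+1)}$ almost surely avoids it. By Fubini's theorem, for almost every $\xi$ the output almost surely has loss $1/2$ under $P_\xi$. There are countably many $n$, so almost every $\xi$ works for all of them.
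\end{proof}

\section{Appendix for Section~\ref{sec:approx}}\label{app:approx}

\subsection{The Upper Bound}\label{app:upper}

We work in a slightly more general setting, which Theorem~\ref{thm:rank} will need. Replace $\Delta(\cY)$ by a convex body $Q\subset\reals^d$, where $d=k-1\ge3$, and let $\norm\cdot$ be the norm with unit ball $Q-Q$. We assume that:
\begin{itemize}
\item each $u(x,\cdot):Q\to[0,1]$ is affine, and hence $1$-Lipschitz;
\item each $\ell(x,\cdot):Q\to[0,1]$ is convex and $M$-Lipschitz with minimum $0$, where $M\ge1$.
\end{itemize}
Menus, $A_K$, $f_K$, and completions are defined as before, inside $Q$. We prove Theorem~\ref{thm:upper} for $n\ge C_kMN_k(\beta,\eps,\delta)$. For the simplex, the norm is total variation and $M=1$.

The diameter of $Q$ is $1$. Using an Auerbach basis, choose coordinates so that $\norm w_\infty\le\norm w\le d\norm w_\infty$ and $Q\subseteq[0,1]^d$. Note that $a=(d-2)/2$. Below, $C$ denotes constants that depend only on $d$.

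The set of pairs $(p,\mu)$ with $p\in A_K(x,\mu)$ is convex, and $A_K(x,\mu)=Q$ for $\mu\ge1$. Therefore
\begin{equation}\label{eq:convex}
\mu\mapsto f_K(x,\mu)\ \text{ is convex and nonincreasing, and vanishes for }\mu\ge1.
\end{equation}

The first lemma is the source of the exponent.

\begin{lem}\label{lem:slice}
For $\mu,s\in(0,1]$, the menus can be partitioned into at most $\exp(C\mu^{-a}/s)$ classes so that, for any $K,K'$ in the same class and every $x$,
\[
f_{K'}(x,8\mu)\le f_K(x,\mu)+M(s+2\mu).
\]
\end{lem}

\begin{proof}
Let $\omega=s/(3d)$. Let $\Gamma$ be the union of the hyperplanes $\{w:w_j=i\omega\}$, for $j\le d$ and integers $0\le i\le1/\omega$. There are at most $C/s$ of them, and every segment in $Q$ of $\ell_\infty$-length at least $\omega$ meets $\Gamma$.

For each hyperplane, record whether it meets $K$. If it does, record the class of the cross section under Lemma~\ref{lem:bro}, in dimension $d-1$ and at precision $\mu$. If $K$ misses $\Gamma$, record the grid cell that contains it. Group the menus by these records. This gives the stated number of classes.

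Fix $K,K'$ with the same record and an individual $x$, and abbreviate $u(x,\cdot)$ to $u$. Let $p\in A_K(x,\mu)$. It suffices to find $p'\in A_{K'}(x,8\mu)$ with $\norm{p-p'}\le s+2\mu$. Choose $p_0\in K$ within $\mu$ of $p$, so that $u(p_0)\ge v_K(x)-2\mu$. Let $q'$ maximize $u$ over $K'$. If the menus miss $\Gamma$, then $p_0$ and $q'$ share a cell, and we take $p'=q'$.

Otherwise, let $m$ and $m'$ be the maxima of $u$ over $K\cap\Gamma$ and $K'\cap\Gamma$. Then $|m-m'|\le\mu$. Walk from $p_0$ straight toward a point of $K\cap\Gamma$ with utility $m$, and let $z$ be the first point of $\Gamma$ that is reached. We have
\[
\norm{z-p_0}_\infty\le\omega,
\qquad u(z)\ge\min\{u(p_0),m\}\ge m-2\mu.
\]
Choose $z'\in K'$ within $\mu$ of $z$. Then $u(z')\ge m'-4\mu$ and $\norm{p-z'}\le d\omega+2\mu$.

If $\norm{z'-q'}_\infty\le2\omega$, take $p'=q'$, which is within $3d\omega+2\mu=s+2\mu$ of $p$. If not, the half of the segment $[z',q']$ that ends at $q'$ meets $\Gamma$. This gives $m'\ge\frac12(u(z')+v_{K'}(x))$, and hence
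\[
v_{K'}(x)-u(z')\le2\bigl(m'-u(z')\bigr)\le8\mu.
\]
In this case take $p'=z'$.
\end{proof}

Lemma~\ref{lem:slice} does not give a cover, because the tolerance differs on the two sides. We next select one function between the two tolerances in a way that is consistent across all $s$.

\begin{lem}\label{lem:surrogate}
For every $\mu\in(0,1]$, there are functions $g_{K,\mu}$, indexed by menus, such that
\[
f_K(\cdot,8\mu)\le g_{K,\mu}\le f_K(\cdot,\mu),
\]
and such that the class $\mathcal G_\mu=\{g_{K,\mu}\}_K$ satisfies
\[
\ln|\mathcal G_\mu|\le C\mu^{-a-1/2},
\qquad
\ln\mathcal N(\mathcal G_\mu,s)\le CM\mu^{-a}/s\quad\text{for all }s\in(0,1].
\]
\end{lem}

\begin{proof}
Let $I\ge0$ be the largest integer with $2^{-I}\ge\sqrt\mu$. We define nested partitions of the menus. The partition $\Pi_0$ has one class. For $1\le i\le I$, obtain $\Pi_i$ by refining $\Pi_{i-1}$ with the partition of Lemma~\ref{lem:slice} for $s=2^{-i}$. Obtain $\Pi_{I+1}$ by refining $\Pi_I$ with the partition of Lemma~\ref{lem:bro}, in dimension $d$ and at precision $\mu$. Since $\mu^{-(d-1)/2}\le\mu^{-a}2^{I+1}$, we have $\ln|\Pi_i|\le C\mu^{-a}2^i$ for all $i\le I+1$.

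Set $\rho(K,K')=0$ if the two menus share a class of $\Pi_{I+1}$. Otherwise set $\rho(K,K')=3M2^{-i}$, where $i$ is the last index at which they share a class. The partitions are nested, so $\rho$ is a pseudometric. We claim that
\begin{equation}\label{eq:rho}
f_K(x,8\mu)\le f_{K'}(x,\mu)+\rho(K,K').
\end{equation}
If $\rho(K,K')=0$, this follows from $A_{K'}(x,\mu)\subseteq A_K(x,2\mu)$. Otherwise it is trivial for $i=0$, and for $1\le i\le I$ it follows from Lemma~\ref{lem:slice} and $\mu\le2^{-i}$.

Following McShane, define\footnote{For $\mu>0$, the value $f_{K'}(x,\mu)$ is upper semicontinuous in $(u(x,\cdot),\ell(x,\cdot))$. The infimum inherits this property and is therefore measurable.}
\[
g_{K,\mu}(x)=\inf_{K'}\bigl\{f_{K'}(x,\mu)+\rho(K,K')\bigr\}.
\]
Taking $K'=K$ gives the upper bound on $g_{K,\mu}$, and~\eqref{eq:rho} gives the lower bound. By the triangle inequality, $|g_{K,\mu}-g_{K',\mu}|\le\rho(K,K')$. Hence $|\mathcal G_\mu|\le|\Pi_{I+1}|$. For an $s$-cover, let $i$ be the least integer with $3M2^{-i}\le s$, and take one representative from each class of $\Pi_{\min\{i,I+1\}}$.
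\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b=\beta/32$ and $\mu_j=2b\cdot8^j$, and let $J$ be the least index with $\mu_J\ge1$. For a menu $K$, write $f(\mu)=f_K(\cdot,\mu)$. Put $g_j=g_{K,\mu_j}$ for $j<J$, and $g_J=0$. Then $f(\mu_{j+1})\le g_j\le f(\mu_j)$ for all $j\le J$. The increments $F_j=g_j-g_{j+1}$ are thus nonnegative, and
\begin{equation}\label{eq:telescope}
f(\beta/2)\le\sum_{j<J}F_j=g_0\le f(2b).
\end{equation}

\medskip\noindent\textbf{Bounding the increments.}
Let $G=f(b)-f(2b)\ge0$ be the loss saved by doubling the tolerance. By~\eqref{eq:convex}, we have $f(b)-f(\mu)\le(\mu/b)G$ for all $\mu\ge2b$. Taking $\mu=\mu_{j+2}$ and $\mu=1$ gives
\begin{equation}\label{eq:gain}
F_j\le128\cdot8^j\,G,\qquad G\ge b\,f(b).
\end{equation}
Let $j^*$ be the least integer with $8^{j^*}\ge32/\tau$, and let $W=\sum_{0\le j<j^*}8^{(1-a)j/2}$. Set $w_j=8^{(1-a)j/2}/W$ for $j<j^*$, and $w_j=0$ otherwise. Define
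\[
\lambda_j=\frac{w_j}{256\cdot8^j}+\frac\eps8.
\]
Since $\sum_jw_j=1$ and $\sum_jF_j\le1$, inequality~\eqref{eq:gain} implies that, pointwise,
\begin{equation}\label{eq:budget}
\sum_{j<J}\lambda_jF_j\le G/2+\eps/8.
\end{equation}

\medskip\noindent\textbf{Estimating the increments.}
As $K$ varies, $F_j$ ranges over a class $\cF_j$. By Lemma~\ref{lem:surrogate}, with $H_j=CM\mu_j^{-a}$ we have $\ln\mathcal N(\cF_j,s)\le H_j/s$ and $\ln|\cF_j|\le H_j/\sqrt{\mu_j}$.

Apply Lemma~\ref{lem:chain} to $\cF_j$ with parameter $\lambda_j$ and failure probability $\delta2^{-j-2}$. If $\beta\ge\eps$, use $\sigma_j=\sqrt{\mu_j}$, so that there is no additive term. If $\beta<\eps$, use $\sigma_j=\eps2^{-j}/32$, so that the additive terms sum to at most $\eps/8$. In both cases $\ln(2/\sigma_j)\le C(\Lambda+j)$, where $\Lambda=\ln\frac2{\tau\delta}$. Summing over $j$ and using~\eqref{eq:budget}, we find that with probability at least $1-\delta/2$, for all $K$,
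\begin{equation}\label{eq:sum}
Pg_0\le P_ng_0+\frac{P_nG}2+\frac\eps4+E,
\qquad
E=\frac{CM}{n\beta^a}\sum_{j<J}\frac{8^{-aj}(\Lambda+j)}{\lambda_j}.
\end{equation}

We now bound the last sum. Since $j^*\le C\Lambda$, the terms with $j<j^*$ contribute at most
\[
C\Lambda\sum_{j<j^*}\frac{8^{(1-a)j}}{w_j}=C\Lambda W^2.
\]
If $\beta\ge\eps$, then $\mu_{j^*}\ge1$ and there are no other terms. Otherwise $\lambda_j\ge\tau/16$, and the terms with $j\ge j^*$ contribute at most $C\Lambda\tau^{a-1}$. Finally, $W^2$ is at most $C\tau^{-1/2}$ for $k=4$, at most $C\ln^2(2/\tau)$ for $k=5$, and at most $C$ for $k\ge6$. Thus $E\le\eps/8$ whenever $n\ge C_kMN_k(\beta,\eps,\delta)$.

By~\eqref{eq:telescope}, we have $g_0\le f(b)-G$. Combining this with~\eqref{eq:gain} and~\eqref{eq:sum} gives, for all $K$,
\begin{equation}\label{eq:main}
Pf(\beta/2)\le P_nf(b)-\frac{P_nG}2+\frac{3\eps}8
\le\Bigl(1-\frac b2\Bigr)P_nf(b)+\frac{3\eps}8.
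\end{equation}

\medskip\noindent\textbf{Completing the proof.}
Let $h$ be $b$-EF on $S$, and let $K$ be the convex hull of $h(S)$. Then $h(x_i)\in A_K(x_i,b)$ for every $i$, so $P_nf(b)\le L_S(h)$. Since $L(\bar h)=Pf(\beta/2)$, Item 1 follows from~\eqref{eq:main}.

For Item 2, fix a classifier $h^*$ that is $b$-EF on $\cX$ with $L(h^*)\le\OPT_b+\eps/8$. Apply Lemma~\ref{lem:chernoff} with $\lambda=b/2+\eps/8\ge\tau/64$. Since $\Phi_k(\beta,\eps)\ge1/(\eps\tau)$, with probability at least $1-\delta/2$ we have
\[
L_S(h)\le L_S(h^*)\le(1+b/2+\eps/8)L(h^*)+\eps/8.
\]
Substitute this into~\eqref{eq:main}, and use $(1-b/2)(1+b/2+\eps/8)\le1+\eps/8$. We obtain $L(\bar h)\le L(h^*)+5\eps/8\le\OPT_b+\eps$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\gamma\in[256\tau,1/2]$, to be chosen at the end. Let $\mu=64\beta/\gamma\le1/4$ and $m=128\eps/\gamma\le1/2$. A grid in $[0,1]^r$ supplies points $t^1,\dots,t^N$ at pairwise Euclidean distance at least $\sqrt{4k\mu}$, with $N\ge(4k\mu)^{-a}$. For $r=0$ we have $N=1$.

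Let $\varphi(t)=\frac12+\norm t_2^2/(4k)$. Its tangent at $t^i$ is $B_i(t)=\varphi(t)-\norm{t-t^i}_2^2/(4k)$. Both $B_i$ and $B_i+\mu$ are admissible, and
\begin{equation}\label{eq:sep}
B_j(t^i)+\mu\le\varphi(t^i)\qquad\text{for }j\ne i.
\end{equation}
Define the individuals
\[
x_i^+=(t^i,\varphi(t^i)+\mu,+),\qquad x_i^-=(t^i,\varphi(t^i),-),\qquad x_0=(0,0,+).
\]
For $\theta\in\{\pm1\}^N$, let $P_\theta$ put mass $m(1\pm\gamma\theta_i)/(2N)$ on $x_i^\pm$ and mass $1-m$ on $x_0$.

\medskip\noindent\textbf{The optimum.}
Offer $o$ and, for each $i$, the lottery $B_i+\mu$ if $\theta_i=+1$ or $B_i$ if $\theta_i=-1$. Give every individual a favorite lottery of least loss. This classifier is EF on $\cX$. By~\eqref{eq:sep}, the individual $x_i^{\theta_i}$ is indifferent between $o$ and the best other lottery, and so has loss $0$. The individual $x_0$ also has loss $0$. Hence $\OPT\le m(1-\gamma)/2$.

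\medskip\noindent\textbf{The learner's loss.}
Let $e_i^\pm$ be the loss of the output $h$ on $x_i^\pm$. Let $\hat\theta_i$ be a sign for which this loss is smallest, and let $R$ be the fraction of indices with $\hat\theta_i\ne\theta_i$. Suppose that $h$ is $\beta$-EF on the support. By~\eqref{eq:mono},
\[
e_i^++e_i^-\ge1-2\beta/\mu=1-\gamma/32.
\]
In particular, $e_i^{\theta_i}\ge1/4$ whenever $\hat\theta_i\ne\theta_i$. Therefore
\[
L(h)\ge\frac m{2N}\sum_i\Bigl[(1-\gamma)(e_i^++e_i^-)+2\gamma e_i^{\theta_i}\Bigr]
\ge\OPT+m\gamma\Bigl(\frac R4-\frac1{64}\Bigr).
\]
If $R\ge1/8$, the excess loss is at least $m\gamma/64=2\eps$.

\medskip\noindent\textbf{Estimating the signs.}
If $\theta$ and $\theta'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\theta\Vert P_{\theta'})=\frac{m\gamma}N\ln\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}N.
\]
Suppose that $n\le N/(32m\gamma^2)$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/4$. For uniformly random $\theta$, each $\hat\theta_i$ is then wrong with probability at least $3/8$. Thus $\mathbb ER\ge3/8$, and $\Pr(R\ge1/8)\ge2/7$. For some fixed $\theta$, the learner therefore fails with probability greater than $1/4$. Finally,
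\[
\frac N{32m\gamma^2}\ge\frac{\gamma^{a-1}}{4096\,(256k)^a\,\eps\beta^a}.
\]
Choose $\gamma=1/2$ if $a\ge1$, and $\gamma=256\tau$ otherwise.
\end{proof}

\section{Appendix for Section~\ref{sec:impl}}\label{app:impl}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $d=k_0-1$, and extend the all-ones vector to a basis of the given span by vectors $u^1,\dots,u^d$. Let $\pi(p)=(u^1\cdot p,\dots,u^d\cdot p)$. Then $Q=\pi(\Delta(\cY))$ is a convex body in $\reals^d$, and each $u(x,p)$ is an affine function of $\pi(p)$. The function
\[
c_x(w)=\min\{\ell(x,p):\pi(p)=w\}
\]
is convex on $Q$, with values in $[0,1]$. It may be steep near the boundary, so we shrink $Q$.

Let $w_0$ be the centroid of $Q$, and let $T(w)=(1-\eps/2)w+(\eps/2)w_0$. Minkowski's inclusion $-(Q-w_0)\subseteq d(Q-w_0)$ gives $Q-Q\subseteq(d+1)(Q-w_0)$. In the norm of Appendix~\ref{app:upper}, the body $Q$ therefore contains the ball of radius $1/M$ around each $T(w)$, where $M=2(d+1)/\eps$. Since $c_x$ is convex with values in $[0,1]$, the function $c_x\circ T$ is $M$-Lipschitz. Convexity also gives $c_x\circ T\le c_x+\eps/2$.

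If $h^*$ is EF on $\cX$, then so is the $Q$-valued classifier $\pi\circ h^*$, and its loss under $c_x\circ T$ is at most $L(h^*)+\eps/2$. Apply the result of Appendix~\ref{app:upper} with accuracy $\eps/2$ to the losses $c_x\circ T$, each shifted to have minimum $0$. From $O(MN_{k_0}(\beta,\eps,\delta))$ samples, we obtain a map $\bar h:\cX\to Q$ that is $\beta$-EF on $\cX$. With probability at least $1-\delta$, it satisfies
\[
\mathbb E_{x\sim P}\bigl[c_x(T(\bar h(x)))\bigr]\le\OPT+\eps.
\]
Assign to each $x$ a lottery of least loss in $\pi^{-1}(T(\bar h(x)))$. This classifier has the displayed loss. It is $\beta$-EF on $\cX$, because $T$ multiplies every difference of utilities by $1-\eps/2$.
\end{proof}

\end{document}
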